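# The Communication Radius of Exactly Balanced Economic Dispatch with Kron's Transmission Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far generators must see in order to reach the economic dispatch while supplying the load and Kron's losses exactly, at every instant and for all values of their auxiliary variables. Up to a constant factor and the generator spacing, this radius is the least $\rho$ for which there is a basis of vectors $u$ with $u$ and $\mathcal Bu$ confined to a set of diameter $\rho$. The lower bound allows arbitrary memory and discontinuous laws. The upper bound is attained by a memoryless algorithm that converges in fixed time for almost all linear cost coefficients. We then bound $\rho$ for DC and AC grids with generic electrical parameters. Although $\mathcal B$ is dense, the radius is bounded independently of size on networks of subexponential growth with bounded generator spacing. On a large mesh it has the order of the number of buses per generator. A worked example illustrates the construction.

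## I. Introduction

### A. Motivation and Literature Survey

The economic dispatch problem (EDP) asks generators to meet a demand at least cost. Without losses, Laplacian-gradient algorithms solve it by exchanges between neighbors [2], [3], even in fixed time [4]. Their power balance is structural. What one generator adds, its neighbors subtract, so an error in the size of an exchange cannot unbalance the system.

Tripathi, Jain and Behera [1] retain this property under Kron's loss formula, at the price of a second communication layer that shares all outputs globally. They leave its removal open. Other approaches relax the requirement or treat simpler constraints. The scheme in [5] estimates and corrects the power mismatch. The always-feasible methods of [6]–[8] concern constraints that are sums of local terms. The controller in [9] uses grid measurements and optimizes with the realized losses held fixed.

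We ask a quantitative question: *for a given loss matrix, what is the least communication radius compatible with structural balance?*

The closest result we know is the reachability condition of Wu, Magnússon and Johansson [6]. For linear constraints and a prescribed form of update, it requires local feasible moves to span all feasible directions. Here the constraint is a dense quadratic, and no form of update is prescribed.

Sparsity of an inverse network matrix has been used in distributed reactive power control [10]. However, eliminating load buses usually makes $\mathcal B^{-1}$ dense too [11]. We instead cancel the far field of an injection by means of nearby generators. This resembles cloaking on graphs [12], but our source locations are sparse and given in advance. Rank bounds across cuts are studied in [13], and the link between minors and disjoint paths is classical [14]. The role of growth below parallels the relation between amenability and the Ore condition in group rings [15].

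### B. Contributions

Let $r^\star$ be the least radius, and let $R$ be the largest distance from a bus to its nearest generator.

i) We define the screening length $\rho$ of the loss matrix and prove $\rho/8\le r^\star\le 2\rho+6R+3$. The upper bound comes from an explicit fixed-time algorithm.

ii) For generic DC and AC grids, we bound $\rho$ by the volume growth of the network. We find its exact order on meshes, and its exact worst-case order over all networks.

### C. Paper Structure

Section II gives the models and the known results that we use. Section III presents the algorithm and the theorems. Section IV works out an example, and Section V concludes. Two lemmas are proved in the Appendix.

*Notations.* The grid is a connected graph $\mathcal G$ on a set $\mathcal V$ of $n$ buses, with hop distance $d$ and closed balls $\mathcal N_t(b)$. The generators $1,\dots,N$, where $N\ge3$, occupy distinct buses. Put
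$$\operatorname{vol}(t)=\max_b|\mathcal N_t(b)|,\qquad \theta=\operatorname{vol}(R).$$
Then $R<\theta$ and $n\le N\theta$. Unit vectors are written $e_i$, and $\operatorname{sig}^\mu x=|x|^\mu\operatorname{sign}x$. Disjoint paths are vertex-disjoint, and a path may be a single vertex. A set $X$ is *linked into* $S$ if there are disjoint paths to $S$, one from each vertex of $X$. "Almost all" refers to Lebesgue measure.

## II. Kron's Formula, Problem Description, and Preliminary Results

### A. Transmission Losses

Kron's formula is $P_L=P^T\mathcal BP+\mathcal B_0^TP+\mathcal B_{00}$. The delivered power and its gradient are
$$g(P)=\mathbf 1^TP-P_L(P),\qquad \ell(P)=\mathbf 1-\mathcal B_0-2\mathcal BP.$$

Theorems 1 and 2 allow any positive definite $\mathcal B$. Theorem 3 concerns matrices that come from the grid. Let $Y=\mathcal L(y)+\operatorname{diag}\{y^{\rm sh}\}$, where $\mathcal L(y)$ is the Laplacian with line admittances $y$ and $y^{\rm sh}$ lists the admittances to the reference. Let $Z=Y^{-1}$, and let $E$ extend a vector on the generators by zero to all buses. Load currents are held fixed.

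- **DC model.** The vector $y^{\rm sh}\ge0$ is fixed and nonzero, the parameters are the conductances $y>0$, and $\mathcal B=E^TZE$.
- **AC model.** Generator $i$ injects the current $\alpha_iP_i$, as in Kron's derivation [16]. With $\Lambda=\operatorname{diag}\{\alpha\}$,
$$\mathcal B=\operatorname{Re}\big(\bar\Lambda E^T(\operatorname{Re}Z)E\Lambda\big).$$
The parameters are the complex vectors $y,y^{\rm sh}$, whose entries have positive real parts, and the nonzero complex numbers $\alpha_i$.

In both models $\operatorname{Re}Y$ is positive definite. Hence every principal submatrix of $Y$ is invertible. Also $\operatorname{Re}Z=Z^*(\operatorname{Re}Y)Z$, so $\mathcal B$ is positive definite.

### B. Problem Formulation

Let $\mathcal X=\prod_i\mathcal X_i$ be a product of open intervals, possibly unbounded. For a demand $D$, the EDP is
$$\min_{P\in\Sigma}\ C(P)=\sum_iC_i(P_i),\qquad \Sigma=\{P\in\mathcal X:g(P)=D\}.\tag{1}$$
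Here $C_i(P_i)=\bar C_i(P_i)+\beta_iP_i$. The function $\bar C=\sum_i\bar C_i$ is fixed, while $\beta\in\mathbb R^N$ is unknown when the algorithm is designed.

An *$r$-local law* has the form
$$\dot P_i=f_i\big((P_j,z_j):d(i,j)\le r\big).\tag{2}$$
The variable $z_j$ of generator $j$ ranges over an arbitrary nonempty set $\mathcal Z_j$. It may contain $\beta_j$, a clock, memory and relayed messages, and its evolution is unrestricted. The map $f$ may depend on all problem data except $\beta$. The law is *balanced* if
$$\ell(P)^Tf(P,z)=0\quad\text{for all }P\in\mathcal X,\ z\in\textstyle\prod_j\mathcal Z_j.\tag{3}$$
Thus no error in $z$ can change the delivered power.

The law is *effective* if there are $P^0\in\Sigma$ and a non-null set of vectors $\beta$ with the following property. For each such $\beta$, some signal $z(\cdot)$ admits a locally absolutely continuous solution from $P^0$ that converges to a minimizer of (1). This requirement is deliberately weak. We define $r^\star$ as the least radius of an effective balanced law.

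The *footprint* of $u\in\mathbb R^N$ is $J(u)=\operatorname{supp}u\cup\operatorname{supp}\mathcal Bu$. The *screening length* $\rho$ is the least integer such that the vectors with footprint of diameter at most $\rho$ span $\mathbb R^N$. A small $\rho$ thus expresses $\mathcal B$ as a quotient $(\mathcal BU)U^{-1}$ of two local matrices.

### C. Some Preliminary Results

**Lemma 1** ([17]). *Let $a_1,a_2>0$ and $0<\mu<1<\nu$. If $W(t)\ge0$ satisfies $\dot W\le-a_1W^{(1+\mu)/2}-a_2W^{(1+\nu)/2}$, then $W(t)=0$ for $t\ge\frac{2}{a_1(1-\mu)}+\frac{2}{a_2(\nu-1)}$.*

**Lemma 2.** *The following hold for finite graphs.*

*(G1) [18] The vertices of a connected graph with at least three vertices can be ordered cyclically so that consecutive ones are at distance at most 3.*

*(G2) [19] Let $X_0,S$ be vertex sets. For $X\subseteq X_0$, the largest number $\operatorname{rk}X$ of disjoint paths from $X$ to $S$ equals the least size of a vertex set meeting all paths from $X$ to $S$. Moreover, $X_0$ has four disjoint subsets, each linked into $S$, of total size $\min_{X\subseteq X_0}(4\operatorname{rk}X+|X_0\setminus X|)$.*

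*(G3) [20] In the mesh $\{1,\dots,L\}^p$, a nonempty set $A$ containing at most half of the vertices has at least $|A|^{1-1/p}$ outgoing edges. It therefore has at least $|A|^{1-1/p}/(2p)$ outside neighbors.*

Statement (G2) combines Menger's theorem with the matroid union theorem for gammoids.

## III. Main Results

We begin with the algorithm. Joining generators at distance at most $2R+1$ gives a connected graph. By (G1), we can number them so that $d(k,k+1)\le6R+3$, with indices modulo $N$.

Choose offline a basis $U=[u_1,\dots,u_N]$ with footprints of diameter at most $\rho$. Some term of $\det U$ is nonzero, so we can order the basis with $k\in\operatorname{supp}u_k$. The algorithm is
$$
\left\{\begin{aligned}
\gamma_k&=u_k^T(\mathbf 1-\mathcal B_0)-2(\mathcal Bu_k)^TP,\\
\pi_k&=u_k^T\nabla C(P),\\
\eta_k&=\gamma_{k+1}\pi_k-\gamma_k\pi_{k+1},\\
\dot P&=-\sum_{k=1}^N\big(c_1\operatorname{sig}^\mu\eta_k+c_2\operatorname{sig}^\nu\eta_k\big)(\gamma_{k+1}u_k-\gamma_ku_{k+1}),
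\end{aligned}\right.\tag{4}
$$
where $c_1,c_2>0$ and $0<\mu<1<\nu$. It has the form (2) with $z_j=\beta_j$. Note that $\gamma=U^T\ell$.

**Remark 1.** Wherever its implicit output equation is nonsingular, the algorithm of [1] gives, on differentiation, a balanced law of global radius. Its rest points equalize $(1+\partial P_{Li}/\partial P_i)C_i'$, where $P_{Li}$ is the loss share of generator $i$. Optimality instead requires equal ratios $C_i'/\ell_i$. At the dispatch reported in [1], these ratios are about $34.1$ and $37.1$ for generators 1 and 4. We therefore do not use the convergence theorem of [1].

**Assumption 1** (Losses). *The matrix $\mathcal B$ is symmetric positive definite, and $\ell_i(\bar P)>0$ for some $\bar P\in\Sigma$ and some $i$.*

**Assumption 2** (Costs). *Each $\bar C_i$ is twice continuously differentiable on $\mathcal X_i$, with $\bar C_i''\ge\sigma>0$.*

Completing the square gives $g=\max_{\mathbb R^N} g-\frac14\ell^T\mathcal B^{-1}\ell$. So $\Sigma$ is an open part of an ellipsoid on which $\ell^T\mathcal B^{-1}\ell$ is a positive constant.

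A nonempty sublevel set $\mathcal K=\{P\in\Sigma:C(P)\le C_0\}$ is *admissible* if it is compact and, at each of its points, at least one generator has $C_i'>0$ and $\ell_i>0$. These inequalities mean a positive marginal cost and an incremental loss below 100%.

**Lemma 3.** *Let $f$ be $r$-local and balanced. Let $\mathcal U$ be the span of the vectors with footprint of diameter at most $8r$. Then there are a vector $f_0$ and a matrix $A$ such that $f(P,z)-f_0-AP\in\mathcal U$ for all $(P,z)$.*

*Proof.* A *change at $j$* alters only $(P_j,z_j)$. Let $\tau$ and $\delta$ be the resulting increments of $P_j$ and $f$. The vector $\delta$ is supported in $\mathcal N_r(j)$ and depends only on the variables in $\mathcal N_{2r}(j)$.

Let $d(j,k)>4r$. Take any change $(\tau,\delta)$ at $j$ and any change $(\tau',\delta')$ at $k$. The two balls of radius $2r$ are disjoint. Hence both changes can be made from one common state, and their increments add when they are made together. The alternating sum of (3) over the four resulting states gives
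$$\tau(\mathcal B\delta')_j+\tau'(\mathcal B\delta)_k=0.\tag{5}$$

For each $k$, fix one change with $\tau'\ne0$, and let $A_k=\delta'/\tau'$ be the $k$th column of $A$. For $d(j,k)>4r$, (5) gives $(\mathcal B\delta)_k=-\tau(\mathcal BA_k)_j$ for every change at $j$. In particular $(\mathcal BA_j)_k=-(\mathcal BA_k)_j$. Therefore $(\mathcal B(\delta-\tau A_j))_k=0$.

It follows that $J(\delta-\tau A_j)\subseteq\mathcal N_{4r}(j)$. So every change alters $f-AP$ by an element of $\mathcal U$. Any two states are joined by $N$ changes. ∎

The next two lemmas concern physical grids. In the DC model put $\mathbb F=\mathbb R$ and $\hat Eu=Eu$. In the AC model put $\mathbb F=\mathbb C^2$ and $\hat Eu=(E\Lambda u,E\bar\Lambda u)$, and let $Y$ act on each component of $v=(v',v'')\in\mathbb F^n$.

If $Yv=\hat Eu$ with $u$ real, then $(\mathcal Bu)_i$ equals $v_i$ in the DC model and $\frac12\operatorname{Re}\big(\bar\alpha_i(v_i'+\overline{v_i''})\big)$ in the AC model. In both cases,
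$$Yv=\hat Eu\quad\Longrightarrow\quad J(u)\subseteq\operatorname{supp}u\cup\operatorname{supp}v.\tag{6}$$

**Lemma 4.** *In either model, the following hold for almost all parameters.*

*(R1) If $k$ disjoint paths join two sets $S,T$ of generators, then $\operatorname{rank}\mathcal B_{TS}\ge k$.*

*(R2) Let $Q\subseteq\mathcal V$, and let $X_1,\dots,X_4$ be disjoint sets of $|Q|$ generators, each linked into $Q$. Then $u\mapsto(Z\hat Eu)_Q$ maps the real vectors supported on $\bigcup_iX_i$ onto $\mathbb F^Q$.*

Call $s$ an *enclosing radius* if every bus $b$ admits a partition $\mathcal V=A\sqcup Q\sqcup F$ such that:

- no edge joins $A$ to $F$;
- $b\in A\cup Q\subseteq\mathcal N_s(b)$;
- $A\cup Q$ contains four disjoint sets of $|Q|$ generators, each linked into $Q$.

**Lemma 5.** *(E1) If $j\ge1$ is an integer with $\operatorname{vol}(5j\theta)\le2^j\theta$, then $5j\theta$ is an enclosing radius.*

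*(E2) On a mesh $\{1,\dots,L\}^p$, the number $5j\theta$ is an enclosing radius for some $j$ depending only on $p$.*

Both lemmas are proved in the Appendix. We can now state the main results.

**Theorem 1.** *Under Assumptions 1 and 2, algorithm (4) is balanced and $(2\rho+6R+3)$-local. For almost all $\beta$ and every admissible $\mathcal K$, problem (1) has a unique minimizer $P^\star$, and there is $\kappa>0$ such that every solution starting in $\mathcal K$ equals $P^\star$ from the time*
$$T_s=\frac2\kappa\left(\frac1{c_1(1-\mu)}+\frac{N^{(\nu-1)/2}}{c_2(\nu-1)}\right)\tag{7}$$
*onward. The constant $\kappa$ does not depend on the initial point in $\mathcal K$ or on $c_1,c_2,\mu,\nu$.*

*Proof.* The $k$th term of (4) reads and moves only generators in $J(u_k)\cup J(u_{k+1})$. This set has diameter at most $2\rho+6R+3$. Moreover,
$$\ell^T(\gamma_{k+1}u_k-\gamma_ku_{k+1})=0,\qquad \nabla C^T(\gamma_{k+1}u_k-\gamma_ku_{k+1})=\eta_k.$$
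Hence the law is balanced, and
$$\dot C=-c_1\sum_k|\eta_k|^{1+\mu}-c_2\sum_k|\eta_k|^{1+\nu}.\tag{8}$$
The vector field is continuous. Solutions from $\mathcal K$ stay in this compact set and so exist for all time.

We next exclude degenerate rest points. Let $\mathcal D$ be the semialgebraic set of $(\gamma,\pi)\in\mathbb R^{2N}$ for which $\eta=0$ and some pair $(\gamma_k,\pi_k)$ vanishes. If exactly $m\ge1$ pairs vanish, the remaining indices form at most $m$ arcs of the cycle. Along each arc, the pairs lie on one line through the origin. Such a point is described by $N-m$ signed lengths and at most $m$ angles. Thus $\dim\mathcal D\le N$.

The affine bijection $P\mapsto\gamma$ sends $\Sigma$ into an ellipsoid $\Gamma$ centered at the origin. Each ray meets $\Gamma$ once, and $\mathcal D$ is invariant under positive scaling of $\gamma$. Therefore $\mathcal D\cap(\Gamma\times\mathbb R^N)$ has dimension at most $N-1$. Its image under the $C^1$ map
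$$(\gamma,\pi)\mapsto\beta=U^{-T}\pi-\nabla\bar C(P(\gamma)),$$
defined where $P(\gamma)\in\mathcal X$, is null. Fix $\beta$ outside this image.

Suppose $P\in\mathcal K$ and $\eta(P)=0$. No pair vanishes, so all pairs lie on one line. Since $\gamma\ne0$, we get $\pi=\lambda\gamma$ for some $\lambda$, and every $\gamma_k$ is nonzero. Thus $\nabla C=\lambda\ell$, and admissibility gives $\lambda>0$. The point $P$ minimizes the strongly convex function $C-\lambda g$ on $\mathcal X$, so it is the unique solution of (1).

Conversely, $C$ attains its minimum over $\Sigma$ at some $P^\star\in\mathcal K$, where Lagrange's condition gives $\eta=0$. Hence $P^\star$ is the only zero of $\eta$ in $\mathcal K$.

Put $V=C-C(P^\star)$. We claim that for some $\kappa>0$,
$$\|\eta\|^2\ge\kappa V\quad\text{on }\mathcal K.\tag{9}$$
Near $P^\star$, the $\gamma_k$ are bounded away from zero and the ratios $\lambda_k=\pi_k/\gamma_k$ are positive. Since $\eta_k=\gamma_k\gamma_{k+1}(\lambda_k-\lambda_{k+1})$, there is a constant $c$ such that, near $P^\star$,
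$$\|\nabla C-\lambda_1\ell\|=\|U^{-T}(\pi-\lambda_1\gamma)\|\le c\|\eta\|.$$
Fix such a $P\in\mathcal K$ and freeze $\lambda_1=\lambda_1(P)$. The function $C-\lambda_1g$ is $\sigma$-strongly convex, and $g(P)=g(P^\star)$. So $V(P)\le c^2\|\eta\|^2/(2\sigma)$. On the rest of $\mathcal K$, the function $V$ is bounded and $\|\eta\|$ is bounded away from zero. This proves (9).

Finally, let $W=\kappa V$. Equations (8) and (9), with the standard comparisons between norms on $\mathbb R^N$, give
$$\dot W\le-\kappa c_1W^{(1+\mu)/2}-\kappa c_2N^{(1-\nu)/2}W^{(1+\nu)/2}.$$
Lemma 1 yields (7). ∎

**Theorem 2.** *Under Assumptions 1 and 2,*
$$\rho/8\ \le\ r^\star\ \le\ 2\rho+6R+3.$$

*Proof.* For the upper bound we check that (4) is effective. Put $\bar\beta=\ell(\bar P)-\nabla\bar C(\bar P)$. Strong convexity of $C-g$ gives, for $P\in\Sigma$,
$$C(P)-C(\bar P)\ge(\beta-\bar\beta)^T(P-\bar P)+\tfrac\sigma2\|P-\bar P\|^2.$$
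The sublevel set through $\bar P$ thus lies within $2\|\beta-\bar\beta\|/\sigma$ of $\bar P$. It is therefore admissible for all $\beta$ near $\bar\beta$, and Theorem 1 applies with $P^0=\bar P$.

For the lower bound, let $f$ be $r$-local, balanced and effective, and suppose $8r<\rho$. Choose $w\ne0$ orthogonal to the space $\mathcal U$ of Lemma 3. Then $w^Tf(P,z)=\psi(P)$ is an affine function of $P$ alone.

If a solution from $P^0$ converges to $P^\star$, then $\frac d{dt}w^TP\to\psi(P^\star)$, which forces $\psi(P^\star)=0$. If $\psi\equiv0$, we also have $w^TP^\star=w^TP^0$. In either case, all minimizers reached lie in one hyperplane.

This hyperplane meets the ellipsoid in dimension at most $N-2$. By Lagrange's condition, $\beta=\lambda\ell(P^\star)-\nabla\bar C(P^\star)$ for some real $\lambda$. So the corresponding vectors $\beta$ lie in the $C^1$ image of a manifold of dimension at most $N-1$. This image is null, contradicting effectiveness. ∎

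**Remark 2.** For an unstructured matrix, nearly global sharing is necessary. Almost every positive definite $\mathcal B$ has all minors nonzero, since the Hilbert matrix does. For $u\ne0$ and $J=J(u)$, the relation $\mathcal B_{J^cJ}u_J=0$ then forces $|J|>N/2$. On a ring of generators, $r^\star$ therefore has order $N$. Loss matrices of grids behave very differently.

**Theorem 3.** *In either model, the following hold for almost all parameters.*

*(a) If $j\ge1$ is an integer with $\operatorname{vol}(5j\theta)\le2^j\theta$, then $\rho\le10j\theta+2$. In particular, $\rho$ is uniformly bounded on any family of grids with bounded $R$ and a common bound $\operatorname{vol}(t)\le e^{o(t)}$.*

*(b) Let $\mathcal G=\{1,\dots,ma\}^p$, where $p,a\ge2$ and $m\ge8$. Tile it by cubes of side $a$, and place one generator anywhere in each tile. Then, for a constant $K_p$ depending only on $p$,*
$$\tfrac16\min\{a^p,ma\}\le\rho\le K_p\min\{a^p,ma\}.$$

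*(c) On every grid, $\rho\le10\theta\lceil\log_2N\rceil+2$. This order is attained on trees of maximum degree four, with $\theta$ and $N$ independently large.*

*Under Assumptions 1 and 2, the same orders hold for $r^\star$.*

*Proof.* We first show that every enclosing radius $s$ satisfies
$$\rho\le2s+2.\tag{10}$$

Fix a bus $b$, its partition $A,Q,F$, and $\zeta\in\mathbb F$. By (R2), there is a real $u$ supported in $A\cup Q$ such that $v=Z(\zeta e_b+\hat Eu)$ vanishes on $Q$. No edge joins $A$ to $F$, so the rows of this network equation indexed by $F$ read $Y_{FF}v_F=0$. Hence $v_F=0$.

Thus the real-linear map $\Phi(v,u)=Yv-\hat Eu$ takes the value $\zeta e_b$ at a pair supported in $\mathcal N_s(b)$. Choosing such pairs for every $b$ and a real basis of $\mathbb F$ defines a right inverse $\Psi$ of $\Phi$.

The map $I-\Psi\Phi$ is a projection onto $\ker\Phi$. It sends each real coordinate vector at $b$ to a pair supported in $\mathcal N_{s+1}(b)$. These pairs span $\ker\Phi$. Since $Y$ is invertible, their $u$-components span $\mathbb R^N$. Now (6) gives (10).

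*Upper bounds.* Part (a) follows from (10) and (E1). For (c), take $j=\lceil\log_2N\rceil$ and use $n\le N\theta$. In (b), we have $R\le p(a-1)$ and $\theta\le(2pa)^p$. So (E2) bounds $\rho$ by a constant times $a^p$, while the diameter gives $\rho\le pma$.

*Lower bound in (b).* Partition the generators into $S,M,T$ with $d(S,T)>\rho$. For $i\in S$, expand $e_i$ in the basis $U$ and keep the terms whose footprints meet $S$. Their sum $u$ agrees with $e_i$ on $S$, and both $u$ and $\mathcal Bu$ vanish on $T$. So $\mathcal B_{Ti}=-\mathcal B_{TM}u_M$, and
$$\operatorname{rank}\mathcal B_{TS}\le|M|.\tag{11}$$

Put $h=\lceil\rho/a\rceil$. We claim that
$$h\ge\min\{a^{p-1},(m-1)/3\}.\tag{12}$$
We may assume $h\le m-2$. Put $k=\lfloor(m-h)/2\rfloor$. Along the first axis, let $S$ comprise the generators in the first $k$ layers of tiles, $M$ those in the next $h$ layers, and $T$ the rest. Then $d(S,T)>\rho$ and $|M|=hm^{p-1}$.

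Consider one of the $m^{p-1}$ rows of tiles parallel to this axis. Deleting fewer than $\min\{k,a^{p-1}\}$ vertices leaves intact a tile of $S$, a tile of $T$, and one of the $a^{p-1}$ straight lines along the row. Together these contain a path from $S$ to $T$. By Menger's theorem, the row contains $\min\{k,a^{p-1}\}$ disjoint such paths.

Now (R1) and (11) give $h\ge\min\{k,a^{p-1}\}$. Since $k\ge(m-h-1)/2$, (12) follows. Therefore
$$\rho>a(h-1)\ge\min\{a^p-a,\ a(m-4)/3\}\ge\tfrac16\min\{a^p,ma\}.$$

*Lower bound in (c).* Take a complete ternary tree of height $H\ge2$, with a generator at the first child of each internal node. Replace every edge by a path of length $a$. Then $N=(3^H-1)/2$, $R=2a$, and $\theta$ has order $a$.

Let $T$ be the generators at level $H$, and $S$ the others. From each generator in $S$, descend through second children to level $H-1$, and then go to the first child. These paths are disjoint, so $\mathcal B_{TS}$ is injective by (R1). Hence the footprint of every nonzero vector meets $T$. Some basis vector is nonzero at the generator of level 1. Thus $\rho\ge a(H-1)$, which has order $\theta\log N$.

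The statements about $r^\star$ follow from Theorem 2. ∎

**Remark 3.** On a large planar mesh, generators in adjacent tiles are $O(a)$ hops apart, while the necessary and sufficient radius has order $a^2$. So, for large $a$, data from adjacent generators is not enough, yet the required radius does not grow with the grid.

**Remark 4.** The lower bounds rely on (3). Distant data may be relayed through $z$, but the balance may not depend on that data being current or correct. Schemes that trust exact remote estimates, or measurements of voltages and line flows, lie outside this class.

## IV. Worked Example

Consider a DC chain of $N$ buses whose first bus is tied to the reference. Generator $k$ is attached to the $k$th chain bus by its own line. All resistances equal $\varepsilon$ in normalized units, and the demand is at the reference. Then $\mathcal B_0=0$ and
$$\mathcal B=\varepsilon(K^{-1}+I),\qquad (K^{-1})_{ij}=\min\{i,j\},$$
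where $K$ is tridiagonal with diagonal $(2,\dots,2,1)$ and adjacent entries $-1$.

Neither $\mathcal B$ nor $\mathcal B^{-1}=\varepsilon^{-1}(I-(I+K)^{-1})$ has a zero entry. Nevertheless, $\mathcal BK=\varepsilon(I+K)$ is tridiagonal. With $U=K$ we obtain
$$\gamma_k=(e_1)_k-2\varepsilon(3P_k-P_{k-1}-P_{k+1}),\qquad \pi_k=2C_k'-C_{k-1}'-C_{k+1}',$$
with the conventions $P_0=C_0'=0$, $P_{N+1}=P_N$ and $C_{N+1}'=C_N'$.

Use the cyclic order $1,3,5,\dots,6,4,2$ in (4). Each term then involves at most five consecutive generators. The algorithm is balanced and 6-local for every $N$.

For instance, take $N=4$, $\varepsilon=5\times10^{-5}$ and $P=(170,110,140,180)^T$. The dense formula gives $\ell=(0.923,0.886,0.851,0.829)^T$. The local formula gives $\gamma=(0.960,-0.002,-0.013,-0.022)^T$, which equals $K\ell$. Thus a $\gamma_k$ can be close to zero at an ordinary operating point, which is why (4) never divides by it.

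## V. Conclusion

The radius needed for structurally balanced dispatch is governed by the screening length of the loss matrix. For generic grids of subexponential growth with bounded generator spacing, it does not grow with the network. On large meshes, it has the order of the number of buses per generator.

Three questions remain. We have not estimated $\kappa$, which may be small when the basis is badly conditioned. Theorem 1 excludes a null set of cost coefficients. Theorem 3 does not cover special parameter values, such as meshes of identical lines.

## Appendix

### A. Proof of Lemma 4

There are finitely many choices of vertex sets. For each choice, it suffices to show that the relevant determinant is a nonzero rational function of the parameters.

*DC model.* Suppose $X$ is linked into $Q$ and $|X|=|Q|$. Let $Y_1$ correspond to unit conductances, and add $t$ to the conductance of every edge of the linking paths. This gives $Y_1+t\mathcal L'$, where $\mathcal L'$ is the Laplacian of these edges.

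Let the columns of $G$ be the indicators of the paths and of the remaining single buses. They form a basis of $\ker\mathcal L'$, so
$$(Y_1+t\mathcal L')^{-1}\to G(G^TY_1G)^{-1}G^T\qquad(t\to\infty).$$
Up to ordering, the $(Q,X)$ block of the limit is a principal submatrix of the positive definite matrix $(G^TY_1G)^{-1}$. Hence $\det Z_{QX}\not\equiv0$. This proves (R1), and it proves (R2) with $X=X_1$.

*AC model.* The AC parameters include real points with $\alpha=\mathbf 1$, at which $\mathcal B$ is a DC matrix. So (R1) follows from the DC case.

For (R2), let $X=\bigcup_iX_i$. The domain and target both have real dimension $4|Q|$, so it suffices to prove injectivity. By conjugation, a real vector in the kernel is annihilated by
$$\mathcal M=\begin{bmatrix}\Omega\Lambda_X\\ \Omega\Lambda'_X\end{bmatrix},\qquad \Omega=\begin{bmatrix}Z_{QX}\\ Z'_{QX}\end{bmatrix},$$
where $Z'=\bar Z$ and $\Lambda'=\bar\Lambda$. A nonzero polynomial in complex variables and their conjugates is a nonzero polynomial in their real and imaginary parts. We may therefore treat $Y,Y',\alpha,\alpha'$ as independent, with $Z'=(Y')^{-1}$. Here $Y$ and $Y'$ range over all invertible symmetric matrices whose off-diagonal entries vanish off the edges of $\mathcal G$.

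By Laplace expansion, the coefficient of $\prod_{i\in X_1\cup X_2}\alpha_i\prod_{i\in X_3\cup X_4}\alpha_i'$ in $\det\mathcal M$ is
$$\pm\det\Omega_{X_1\cup X_2}\,\det\Omega_{X_3\cup X_4},$$
where the subscripts select columns. We show that the first factor is not identically zero. The same argument applies to the second.

Take $Y$ block diagonal, with one block for each path linking $X_1$ into $Q$ and the identity elsewhere. On a path from $x$ to $q$, let $v_x=1$ and let $v=\varepsilon\ne0$ at the other vertices. Put 1 on the path edges, and choose the diagonal so that $Yv=e_q$.

This block is invertible. Indeed, $Y\phi=0$ gives $\phi_q=\phi^TYv=0$, and the recurrence from the endpoint $q$ then gives $\phi=0$. So row $q$ of $Z$ is $v^T$, extended by zero, and it tends to $e_x^T$ as $\varepsilon\to0$.

Construct $Y'$ in the same way from $X_2$. Then $\Omega_{X_1\cup X_2}$ tends to a permutation matrix. ∎

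### B. Proof of Lemma 5

The argument is a discrete form of the density estimate for minimal surfaces. Fix $b$ and $s=5j\theta$, and write $\mathcal N_t=\mathcal N_t(b)$. Work in the graph induced on $\mathcal N_s$. Let $X_0$ be its generators and let $S=\mathcal N_s\setminus\mathcal N_{s-1}$, which may be empty.

For $Q\subseteq\mathcal N_s$, let $O(Q)$ be the set of vertices joined to $S$ by a path avoiding $Q$. Choose $Q$ to minimize
$$\varphi(Q)=4|Q|+|X_0\cap O(Q)|.$$
Put $O=O(Q)$, $A=\mathcal N_s\setminus(O\cup Q)$ and $F=\mathcal V\setminus(A\cup Q)$. No edge joins $A$ to $O$, and $A$ misses $S$. So no edge joins $A$ to $F$.

*The four linked sets.* If $Q'$ separates $X\subseteq X_0$ from $S$, then $\varphi(Q')\le4|Q'|+|X_0\setminus X|$. By (G2), there are therefore disjoint sets $I_1,\dots,I_4\subseteq X_0$, each linked into $S$, of total size at least $\varphi(Q)$.

Every path from $I_i\setminus O$ to $S$ meets $Q$, so $|I_i\setminus O|\le|Q|$. The total size forces equality for each $i$. Stopping these paths at $Q$ shows that $X_i=I_i\setminus O$ is linked into $Q$. It remains to prove that $b\notin O$.

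*Growth of $O$.* Put $O_t=O\cap\mathcal N_t$ and $o_t=|O_t|$. For $1\le t\le s$, consider
$$Q'=(Q\setminus\mathcal N_{t-1})\cup(O_t\setminus O_{t-1}).$$
The set $(O\setminus\mathcal N_t)\cup Q'$ contains $S$ and every neighbor of $O\setminus\mathcal N_t$ in the ball. Hence $O(Q')\subseteq O\setminus\mathcal N_t$. The inequality $\varphi(Q)\le\varphi(Q')$ now gives
$$4|Q\cap\mathcal N_{t-1}|+|X_0\cap O_t|\le4(o_t-o_{t-1}).\tag{13}$$

Let $t+R+1\le s$. A shortest path from a vertex of $O_t$ to its nearest generator stays in $\mathcal N_{t+R}$. It either meets $Q$ or ends in $X_0\cap O$. Thus $O_t$ is covered by balls of radius $R$ centered in $(Q\cup(X_0\cap O))\cap\mathcal N_{t+R}$. By (13),
$$o_t\le4\theta\,(o_{t+R+1}-o_{t+R}).$$
Sum this over $4\theta$ consecutive values of $t$. Since $o_t$ is nondecreasing and $R<\theta$, we obtain $o_{t+5\theta}\ge2o_t$ whenever $t+5\theta\le s$. Consequently,
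$$\operatorname{vol}(5j\theta)\ge o_s\ge2^{j-1}o_{5\theta}.\tag{14}$$

*(E1)* If $b\in O$, then $O$ contains a path from $b$ to $S$, so $o_{5\theta}>5\theta$. Then (14) contradicts $\operatorname{vol}(5j\theta)\le2^j\theta$.

*(E2)* Suppose $b\in O$, and let $t+2\le s$. The outside neighbors of $O_t$ lie in $(Q\cap\mathcal N_{t+1})\cup(O_{t+1}\setminus O_t)$. By (13), there are at most $o_{t+2}-o_t$ of them. So, as long as $o_t\le n/2$, (G3) gives
$$o_{t+2}\ge o_t+o_t^{1-1/p}/(2p).$$
Since $o_t\ge1$, this implies $o_{t+2}^{1/p}\ge o_t^{1/p}+c$ with $c=2^{-p}/(2p)$. Hence $o_{5\theta}\ge c^p\min\{n,\theta^p\}$.

On the other hand, $\operatorname{vol}(5j\theta)\le(11j)^p\min\{n,\theta^p\}$. By (14), $2^{j-1}c^p\le(11j)^p$. This fails for some $j$ depending only on $p$, and for that $j$ we have $b\notin O$. ∎
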